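# Leverage-Weighted Restricted Likelihood for Adaptively Transformed Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted maximum likelihood (REML) removes the regression coefficients from a mixed model exactly. When the response transformation is also estimated, each transformation has its own error contrasts, and it is not clear which Jacobian should accompany them. We show that each factor of the Jacobian should be raised to one minus the leverage of its observation. For contrasts compatible with the area structure, the resulting likelihood ratio has expectation at most one, for every design, sample size and value of the coefficients. Essentially no other weights have this property. It yields finite sample confidence sets and an error bound free of the number of covariates $p$. The maximizer is $\sqrt N$-consistent and asymptotically normal even when $p$ is proportional to the sample size $N$, and a one-step version is efficient whenever $p=o(N)$. In contrast, maximum likelihood and the scaled REML method used in poverty mapping can lose the $\sqrt N$ rate as soon as $p/\sqrt N\to\infty$, and can be inconsistent.

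## 1 Introduction

Small area estimates of poverty indicators are commonly based on the nested error regression model for a transformed welfare variable (Battese et al., 1988; Molina and Rao, 2010). Sugasawa and Kubokawa (2017) let the data choose the transformation from a family $H_\lambda$. In their model the sampled values satisfy
$$
H_\lambda(y_{ij})=x_{ij}^\top\beta+v_i+\varepsilon_{ij},\qquad j=1,\dots,n_i,\quad i=1,\dots,m, \tag{1}
$$
with independent $v_i\sim N(0,\tau^2)$ and $\varepsilon_{ij}\sim N(0,\sigma^2)$. They use three families:

- the dual power (DP) family $(y^\lambda-y^{-\lambda})/(2\lambda)$ of Yang (2006);
- its shifted version (SDP), with power $\lambda_1$ and argument $y+\lambda_2$;
- the sinh-arcsinh (SS) family $\sinh(\lambda_2\sinh^{-1}y-\lambda_1)$ of Jones and Pewsey (2009).

Their theory concerns maximum likelihood (ML) with the dimension $p$ of $\beta$ fixed.

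For known $\lambda$, REML eliminates $\beta$ (Patterson and Thompson, 1971), and its theory allows $p$ to grow (Jiang, 1996). Sugasawa and Kubokawa mention that REML could replace the Gaussian part of their likelihood, but set this aside because its effect on the estimator of $\lambda$ seemed hard to analyze. The obstacle is that the contrasts are a different statistic for each $\lambda$. They have dimension $N-p$, where $N=\sum_i n_i$, whereas the Jacobian has $N$ factors. We therefore ask: *is there a criterion that is a restricted likelihood for each fixed $\lambda$, and that behaves like a likelihood in $\lambda$ whatever the design and $\beta$ may be?*

Several adjustments have been proposed. In their Bayesian analysis, Box and Cox (1964) raised the Jacobian to the power $1-p/N$. Gurka et al. (2006) reached the same power by applying REML to a rescaled transformation, and Rojas-Perilla et al. (2020) adopted this method for poverty mapping. Sweeting (1984) and Cox and Reid (1987) gave approximate adjustments, and McCullagh (2022, Chapter 19) discusses the difficulty of combining transformations with residual likelihood. Abrevaya (1999) removes panel fixed effects from a transformation model by rank comparisons. Leverage weights are familiar in REML for dispersion models (Smyth and Verbyla, 1999). We know of no earlier criterion for $\lambda$ with an exact likelihood property for arbitrary designs.

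We answer the question affirmatively. The proof combines a determinant inequality due to Ball (1989) with a change of variables of the kind used by Talagrand (1996), McCann (1997) and Barthe (1998). These tools are classical. The contribution is that they eliminate $\beta$ from (1), and the estimation theory that follows.

Section 2 defines the criterion and gives its finite sample properties. Section 3 treats large samples, and Section 4 compares the method with existing estimators. Section 5 concludes. The proofs are collected in the Appendix.

## 2 Leverage-Weighted Restricted Likelihood

### 2.1 Existing criteria

Number the sampled units $j=1,\dots,N$, and apply scalar functions to vectors componentwise. Model (1) states that
$$
H_\lambda(y)\sim N(X\beta,V),\qquad V=\sigma^2I+\tau^2G,
$$
where $X$ has rank $p<N$ and $G$ is block diagonal with blocks $1_{n_i}1_{n_i}^\top$. Put $\theta=(\lambda,\tau^2,\sigma^2)$, and mark true values with a subscript $0$.

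Let $M=KK^\top$, with $K^\top K=I_\nu$, be an orthogonal projection of rank $\nu\ge1$ such that $MX=0$. Define $P=K(K^\top VK)^{-1}K^\top$ and $Q=VP$. For weights $w_1,\dots,w_N$, consider
$$
\ell_{M,w}(\theta)=-\frac12\log|K^\top VK|-\frac12H_\lambda(y)^\top PH_\lambda(y)+\sum_jw_j\log H_\lambda'(y_j). \tag{2}
$$
Ordinary REML uses $M_X=I-X(X^\top X)^{-1}X^\top$. The suggestion of Sugasawa and Kubokawa is $w_j=1$, and scaled REML is $w_j=1-p/N$.

The choice $w_j=1$ rewards a mere inflation of the transformation. If $H_\lambda=\gamma\tilde H$ with $\tilde H$ and $\log\tilde H'$ bounded at the data, then (2) equals $p\log\gamma+O(1)$ at $\tau^2=0$, $\sigma=\gamma$. The SS family has this form with $\lambda_2=1$ and $\gamma=e^{-\lambda_1}\to\infty$. So does the SDP family, with $\lambda_1=2$ and $\gamma=\lambda_2\to\infty$, after an intercept absorbs the constant $\gamma^2/4$. For these two families, this criterion is therefore unbounded for every data set.

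### 2.2 Proposed criterion

Call $M$ *admissible* if $MX=0$ and $MG=GM$. The eigenvalues $k$ of $G$ are $0$ and the area sizes. Let $\Pi_k$ be the corresponding eigenprojections, and write $M_k=M\Pi_k$ and $\nu_k=\operatorname{tr}M_k$.

There is a largest admissible $M$, in which $M_k$ projects onto the part of the range of $\Pi_k$ orthogonal to $\Pi_kX$. Thus $M_0$ gives the residuals of a regression with area indicators. For $k\ge1$, $M_k$ gives the residuals of a regression of area means among the areas of size $k$. If there are $\kappa$ distinct sizes, then $\nu\ge N-p-\min(m,\kappa p)$.

For admissible $M$ we have $Q=M$. We propose the weights $w_j=M_{jj}$, that is,
$$
\ell(\theta)=-\frac12\sum_k\left\{\nu_k\log(\sigma^2+k\tau^2)+\frac{\|M_kH_\lambda(y)\|^2}{\sigma^2+k\tau^2}\right\}+\sum_jM_{jj}\log H_\lambda'(y_j). \tag{3}
$$
The weights are computed once from the design. Write $L=\exp\ell$, and let
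$$
e(\theta)=V^{-1/2}MH_\lambda(y)
$$
be the vector of standardized residuals.

### 2.3 Finite sample properties

In this section, each $H_\lambda$ need only have a continuous positive derivative on an open interval, which may depend on $\lambda$. The true transformation maps its interval onto $\mathbb R$. We set $L(\theta)=0$ if an observation lies outside the domain of $H_\lambda$.

**Theorem 1.** *Let $M$ be admissible. For all $\beta$, $\theta_0$, $\theta$ and $0<t\le1$,*
$$
\mathrm E\left[\left\{\frac{L(\theta)}{L(\theta_0)}\right\}^{t}\exp\left\{\frac{t(1-t)}2\|e(\theta)-e(\theta_0)\|^2\right\}\right]\le1. \tag{4}
$$
*If $M=M_0$, this holds for any area effects independent of the errors, whether normal or not.*

At $t=1$, the ratio has expectation at most one, like a ratio of genuine likelihoods. Although $\beta$ affects its distribution, the bound is free of $\beta$.

**Corollary 1.** *Let $M$ be admissible and $0<\alpha<1$.*

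1. *For any prior $\pi$, the set $\mathcal C=\{\theta:L(\theta)\ge\alpha\int L\,d\pi\}$ contains $\theta_0$ with probability at least $1-\alpha$.*
2. *Fix any $J$ parameter values. With probability at least $1-\alpha$, each of them with $L(\theta)>0$ satisfies*
$$\|e(\theta)-e(\theta_0)\|^2\le4\{\ell(\theta_0)-\ell(\theta)\}+8\log(J/\alpha).$$
3. *If $\ell(\theta)-\ell(\theta_0)$ is integrable, then $\mathrm E\{\ell(\theta_0)-\ell(\theta)\}\ge\frac12\mathrm E\|e(\theta)-e(\theta_0)\|^2$.*

The first two parts use devices of Robbins (1970) and Barron and Cover (1991). Part 1 needs no regularity. For example, it applies to the log-transformation within the DP family, where the information for $\lambda$ vanishes because $H_\lambda$ is even in $\lambda$. In part 2 the candidates may come from different families. If the truth is among them, the best candidate has total squared residual error at most $8\log(J/\alpha)$, however many covariates there are.

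The weights cannot be chosen otherwise.

**Theorem 2.** *Let $M$ be any orthogonal projection with $MX=0$, and fix $V=V_0$. Suppose that $\mathrm E\exp\{\ell_{M,w}(\theta)-\ell_{M,w}(\theta_0)\}\le1$ for every $\beta$ and every pair of transformations. Then*
$$\sum_{j:\,x_j=x}(w_j-Q_{jj})=0\quad\text{for every covariate vector }x.$$

For admissible $M$, the weights in (3) are thus unique up to redistribution among units with identical covariates. The theorem also explains the role of admissibility. For $M=M_X$, the numbers $1-Q_{jj}$ are generalized least squares leverages. When these group sums vary with $\tau^2/\sigma^2$, no fixed weights can work.

## 3 Large Sample Properties

### 3.1 Consistency and asymptotic normality

Let $\lambda$ range over a compact box $\Lambda\subset\mathbb R^q$ with $\lambda_0$ in its interior. Put $g_\lambda=H_\lambda\circ H_{\lambda_0}^{-1}$, and let $h=(h_1,\dots,h_q)^\top$ be $\partial g_\lambda/\partial\lambda$ at $\lambda_0$. Throughout, $c$ and $C$ are positive constants that do not depend on $N$.

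**Assumption 1.** *(Transformations)*

1. *The $H_\lambda$ have a common domain. The functions $g_\lambda(z)$ and $\log g_\lambda'(z)$ are smooth in $(\lambda,z)$. They and each of their derivatives have a bound of the form $Ce^{C|z|}$ on $\Lambda\times\mathbb R$.*
2. *On $[-1,1]$, $g_\lambda$ is not affine for $\lambda\ne\lambda_0$, and $1,z,h_1,\dots,h_q$ are linearly independent.*

The DP family with $\lambda>0$ and the SS family satisfy Assumption 1; see A7.

**Assumption 2.** *(Design) As $N\to\infty$, $\theta_0$ is fixed, $M$ is admissible with $\nu_0\ge cN$, and one of the following holds.*

- *(a) $\tau_0^2>0$, $\nu-\nu_0\ge cN$, and the sizes $n_i$ and means $\eta_j=x_j^\top\beta$ are bounded.*
- *(b) $M=M_0$, and the $v_i$ are treated as constants, so that $V=\sigma^2I$ and $\tau^2$ is deleted from $\theta$. The means $\eta_j=x_j^\top\beta+v_{i(j)}$, where $i(j)$ is the area of unit $j$, satisfy $\max_j|\eta_j|=o(\log N)$ and $\sum_je^{r|\eta_j|}=O(N)$ for each $r>0$.*

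No sparsity, balance of leverages or randomness of $X$ is required. Case (b) allows arbitrary area sizes. Its conditions on $\eta$ hold in probability for normal effects and bounded $x_j^\top\beta$.

For any projection $M$ as in (2), define vectors $\xi_r$ and matrices $D_r$ as follows. If $\theta_r$ is a transformation parameter, put
$$\xi_r=\partial H_\lambda(y)/\partial\theta_r,\qquad D_r=\operatorname{diag}\{\partial\log H_\lambda'(y_j)/\partial\theta_r\}.$$
If $\theta_r$ is a variance parameter, put $V_r=\partial V/\partial\theta_r$, $D_r=-\frac12V_rP$ and $\xi_r=D_rH_\lambda(y)$. Then set
$$
U_r(\theta)=\operatorname{tr}(QD_r)-H_\lambda(y)^\top P\xi_r,\qquad B_{rs}(\theta)=\xi_r^\top P\xi_s+\operatorname{tr}(QD_rQD_s). \tag{5}
$$
Lemma 2 below shows that $U(\theta_0)$ has mean exactly zero, and that $B(\theta_0)$ is exactly unbiased for its covariance matrix. For admissible $M$, $U$ is the gradient of (3).

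Let $\hat\theta$ maximize (3) over $\lambda\in\Lambda$, $\tau^2\ge0$ and $\sigma^2>0$. Put $\hat A=-\partial^2\ell(\hat\theta)/\partial\theta\,\partial\theta^\top$ and $\hat B=B(\hat\theta)$.

**Theorem 3.** *Under Assumptions 1 and 2, $\hat\theta-\theta_0=O_p(N^{-1/2})$ and*
$$
\hat B^{-1/2}\hat A(\hat\theta-\theta_0)\to N(0,I)\quad\text{in distribution.}
$$
*If $\pi$ is fixed and has a density bounded away from zero near $\theta_0$, then the part of $\mathcal C$ with $\lambda\in\Lambda$ lies within $O_p(\sqrt{\log N/N})$ of $\theta_0$.*

### 3.2 Efficiency

Passing from $M_X$ to an admissible $M$ can discard information. One scoring step recovers it. Let $U_X$ and $B_X$ denote (5) computed with $M_X$, and define
$$
\tilde\theta=\hat\theta+B_X(\hat\theta)^{-1}U_X(\hat\theta).
$$
Let $\mathcal I=I_{\theta\theta}-I_{\theta\beta}I_{\beta\beta}^{-1}I_{\beta\theta}$ be the Fisher information for $\theta$ in the full model (1), with $\beta$ as a nuisance parameter.

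**Theorem 4.** *Under Assumptions 1 and 2(a), if $p=o(N)$, then $\mathcal I^{1/2}(\tilde\theta-\theta_0)\to N(0,I)$ in distribution.*

The estimator thus attains the variance known for ML with fixed $p$, over the whole range $p=o(N)$.

## 4 Comparison with Existing Estimators

### 4.1 Bias under other weights

Let $Z=H_{\lambda_0}(y)$. For admissible $M$ and bounded weights $w$, let $\hat\lambda_w$ be obtained by maximizing (2) over the same set as before, and put
$$
b_w=\sum_j(w_j-M_{jj})\,\mathrm E\,h'(Z_j).
$$

**Theorem 5.** *Under Assumptions 1 and 2, $\|\hat\lambda_w-\lambda_0\|\ge c\|b_w\|/N-O_p(N^{-1/2})$.*

Suppose that $M_X$ is admissible. For scaled REML, $b_w/N$ is the covariance, across units, between the leverage and $\mathrm E\,h'(Z_j)$. Hence a common power of the Jacobian fails when leverage is associated with the level of the response.

### 4.2 Example: region-specific coefficients

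Let each area contain two sampled units, one of each of two types, so that $N=2m$. There are $k$ small regions of two areas each, where $1\le k\le m/4$, and one large region containing the remaining areas. Give each combination of region and type its own coefficient, so that $p=2k+2$. Let the true means be $1$ in the small regions and $0$ in the large one, and use the DP family with $\lambda_0>0$.

Here $X=X_R\otimes I_2$, where $X_R$ is the matrix of region indicators, and $G=I_m\otimes1_21_2^\top$. Therefore $M_X$ is admissible, $\nu_0=\nu_2=m-p/2$, and Assumption 2(a) holds.

In this design ML and scaled REML give the same estimator of $\lambda$. Indeed, profile $\beta$ out of the log-likelihood, multiply by $\rho=1-p/N$, and replace $V$ by $\rho V$. The result is (2) with $w_j=\rho$, up to a constant.

For the DP family, $h'(z)=u\tanh(\lambda_0u)$ with $u=\lambda_0^{-1}\sinh^{-1}(\lambda_0z)$. This is an even function, strictly increasing in $|z|$. Hence $\psi(a)=\mathrm E\,h'(a+v_i+\varepsilon_{ij})$ satisfies $\psi(1)>\psi(0)$. The $4k$ units in the small regions have leverage $1/2$, so
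$$
b_w=4k\left(\frac12-\frac pN\right)\{\psi(1)-\psi(0)\}\ge cp
$$
for large $m$.

By Theorem 5, both estimators have error at least $cp/N-O_p(N^{-1/2})$. They lose the $\sqrt N$ rate when $p/\sqrt N\to\infty$, and they are inconsistent when $p$ is proportional to $N$. Theorem 3 applies to $\hat\theta$ for every $k$ in the stated range.

## 5 Conclusions and Discussion

The regression coefficients can be eliminated from the adaptively transformed model by using admissible contrasts and weighting the Jacobian by $M_{jj}$. The criterion obeys the basic inequality of a likelihood in finite samples, and it supports standard inference with proportionally many covariates.

Some limitations remain. If no between-area contrasts are available, (3) estimates only $\lambda$ and $\sigma^2$, and $\tau^2$ must be estimated afterwards. We do not claim efficiency when $p/N$ stays positive. Families with an unknown shift are covered by Section 2 but not by Section 3. Finally, the results assume normal unit-level errors, and their numerical performance has not been studied here.

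## Appendix

**A1. Proof of Theorem 1 and Corollary 1.** We first recall Ball's inequality and its proof. For $D=\operatorname{diag}(d_1,\dots,d_N)$ with $d_j>0$, the Cauchy–Binet formula gives
$$|K^\top DK|=\sum_{S}|K_S|^2\prod_{j\in S}d_j,$$
where $S$ runs over the sets of $\nu$ rows. Evaluating and differentiating at $D=I$ shows that $\sum_S|K_S|^2=1$ and $\sum_{S\ni j}|K_S|^2=M_{jj}$. The arithmetic-geometric mean inequality then yields
$$
|K^\top DK|\ge\prod_jd_j^{M_{jj}}. \tag{6}
$$

Since $M$ is admissible, we may take the columns of $K$ to be eigenvectors of $G$. Then $K^\top VK=W^2$ and $K^\top V_0K=W_0^2$, with $W$ and $W_0$ positive and diagonal. Let $Z=H_{\lambda_0}(y)$. The vector $r=K^\top Z\sim N(0,W_0^2)$ is independent of $u=(I-M)Z$, because $K^\top V_0(I-M)=0$. We condition on $u$.

Let $g=H_\lambda\circ H_{\lambda_0}^{-1}$. Let $\Omega$ be the open convex set of those $r$ for which every component of $u+Kr$ lies in the domain of $g$. Outside $\Omega$ the integrand in (4) is zero. On $\Omega$ define
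$$
T_1(r)=W^{-1}K^\top g(u+Kr),\qquad T_0(r)=W_0^{-1}r,\qquad T=tT_1+(1-t)T_0 .
$$
Then $e(\theta)=KT_1$ and $e(\theta_0)=KT_0$. With $d_j=g'(Z_j)$,
$$
\frac{L(\theta)}{L(\theta_0)}=\frac{|W_0|}{|W|}\exp\left\{\frac{\|T_0\|^2-\|T_1\|^2}2\right\}\prod_jd_j^{M_{jj}} .
$$

The map $WT$ has derivative $tK^\top DK+(1-t)WW_0^{-1}$, which is positive definite. Hence $T$ is injective on $\Omega$. By concavity of the log-determinant and (6),
$$
|\nabla T|\ge|W|^{-t}|W_0|^{t-1}\prod_jd_j^{tM_{jj}} .
$$
Moreover,
$$\|T\|^2=t\|T_1\|^2+(1-t)\|T_0\|^2-t(1-t)\|T_1-T_0\|^2.$$
The integrand in (4), multiplied by the density of $r$, is therefore at most $(2\pi)^{-\nu/2}e^{-\|T\|^2/2}|\nabla T|$. By the change of variables $r\mapsto T(r)$, its integral over $\Omega$ is at most one. This proves (4).

If $M=M_0$, condition on the area effects. The same argument applies with the area indicators added to $X$ and with $\tau^2=0$.

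For part 1 of the corollary, integrate the case $t=1$ against $\pi$ and apply Markov's inequality. For part 2, take $t=1/2$ and use Markov's inequality and a union bound. For part 3, apply Jensen's inequality to (4), divide by $t$, and let $t\to0$. ∎

**A2. Proof of Theorem 2.** For $Z\sim N(\eta,V_0)$ and a smooth vector field $F$, put
$$\delta(F)=(Z-\eta)^\top F(Z)-\operatorname{tr}(V_0\nabla F).$$
For fields whose derivatives grow at most exponentially, Gaussian integration by parts gives
$$
\mathrm E\,\delta(F)=0,\qquad \mathrm E\,\delta(F)\delta(\tilde F)=\mathrm E\{F^\top V_0\tilde F+\operatorname{tr}(V_0\nabla F\,V_0\nabla\tilde F)\}. \tag{7}
$$

Take $H_\lambda(z)=z+\lambda h(z)$ with $|\lambda|<1$, $\lambda_0=0$ and $h=\sin$ or $\cos$. By Jensen's inequality, $\mathrm E\,\ell_{M,w}$ is maximal at $\lambda=0$. Since $PX=0$, (7) shows that its derivative there is
$$
\sum_jw_j\mathrm E\,h'(Z_j)-\mathrm E\,Z^\top Ph(Z)=\sum_j(w_j-Q_{jj})\,\mathrm E\,h'(Z_j).
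$$
This vanishes for both choices of $h$, and all the $Z_j$ have the same variance. Hence $\sum_j(w_j-Q_{jj})\exp(\mathrm i\,x_j^\top\beta)=0$ for all $\beta$. Distinct characters are linearly independent, which gives the claim. ∎

**A3. Three lemmas.** From now on Assumptions 1 and 2 hold. In both cases $Z\sim N(\eta,V_0)$, $\|V_0\|\le C$, and $\eta$ satisfies the growth conditions in (b). We write $H_\lambda(y)=g_\lambda(Z)$ and drop from (2) the term $\sum_jw_j\log H_{\lambda_0}'(y_j)$, which is free of $\theta$.

Let $\Theta$ be the product of $\Lambda$ and a compact box of variance parameters, with $\theta_0$ in its interior. Put $\Delta=\theta-\theta_0$. On $\Theta$, the matrices $V,V^{-1},P,Q$ and their derivatives have bounded operator norms.

Call $F(\theta)$ *regular* if it is a fixed finite sum of terms $f_\theta(Z)^\top\Gamma_\theta\tilde f_\theta(Z)$. Here $f$ and $\tilde f$ are scalar functions obeying the bounds in Assumption 1.1, and $\Gamma_\theta$ is a nonrandom matrix which, with each of its derivatives, has norm bounded uniformly in $N$.

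Derivatives of regular functions are regular. The functions $\ell_{M,w}$, $U_r$ and $B_{rs}$ are regular. For $B_{rs}$, note that when $D_r$ and $D_s$ are diagonal, $\operatorname{tr}(QD_rQD_s)$ is a bilinear form in their diagonals. Its matrix is the Schur product of $Q$ and $Q^\top$, which has norm at most $\|Q\|^2$.

**Lemma 1.** *If $F$ is regular, then $\sup_\Theta|\mathrm EF|\le CN$ and $\sup_\Theta|F-\mathrm EF|=o_p(N)$.*

*Proof.* The first claim follows from $|F|\le C\sum_je^{C|Z_j|}$. Let $\zeta=\exp(C\max_j|Z_j|)$. Every moment of $\zeta$ is $O(N^\epsilon)$ for every $\epsilon>0$, by normal tail bounds and $\max_j|\eta_j|=o(\log N)$.

Since $\|\nabla_ZF\|\le C\sqrt N\zeta$, the Gaussian Poincaré inequality gives $\operatorname{Var}F=O(N^{1+\epsilon})$, uniformly on $\Theta$. The same holds for each $\theta$-derivative of $F$. Sobolev's inequality on $\Theta$ now gives $\mathrm E\sup_\Theta|F-\mathrm EF|^2=O(N^{1+\epsilon})$. ∎

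In particular, $F(\theta_N)=\mathrm EF(\theta_0)+o_p(N)$ whenever $\theta_N\to\theta_0$ in probability. Below, $U$ means $U(\theta_0)$, and we write $\bar B=\mathrm EB(\theta_0)$ and $\bar A=-\mathrm E\,\partial U(\theta_0)/\partial\theta^\top$.

**Lemma 2.** *For any projection $M$ with $M\eta=0$, we have $\mathrm EU=0$ and $\operatorname{Var}U=\bar B=O(N)$. If $\bar B\ge cNI$, then $\bar B^{-1/2}U\to N(0,I)$.*

*Proof.* At $\theta_0$ we have $\nabla_Z\xi_r=D_r$ and $U_r=-\delta(P\xi_r)$. The moments follow from (7), $PV_0P=P$ and Lemma 1.

For normality we use Theorem 2.2 of Chatterjee (2009). It states that, for a $C^2$ function $F$ of $Z$ with finite fourth moment, the total variation distance from the normal law with the same mean and variance is at most
$$
2\sqrt5\,\|V_0\|^{3/2}(\mathrm E\|\nabla F\|^4)^{1/4}(\mathrm E\|\nabla^2F\|^4)^{1/4}/\operatorname{Var}F,
$$
with the operator norm on the Hessian.

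Take $F=a^\top U$ with $\|a\|=1$. Then $\|\nabla F\|\le C\sqrt N\zeta$. The Hessian of $Z^\top Ph_r(Z)$ is $PD_r+D_rP+\operatorname{diag}\{(PZ)_jh_r''(Z_j)\}$. The other terms of $F$ have Hessians of norm at most $C\zeta$. Thus $\|\nabla^2F\|\le C\zeta\{1+\max_j|(PZ)_j|\}$.

The $(PZ)_j$ are centered normal variables with bounded variances. The distance is therefore $O(N^{-1/2+\epsilon})$, uniformly in $a$, and the Cramér–Wold device applies. ∎

**Lemma 3.** *For the admissible $M$ of Assumption 2, $\mathrm E\|e(\theta)-e(\theta_0)\|^2\ge cN\|\Delta\|^2$ on $\Theta$.*

*Proof.* Let $|f|_*$ be the $L^2[-1,1]$ distance from $f$ to the constants. Given the area effects $v$, the $Z_j$ are independent, so
$$
\mathrm E\|M_0f(Z)\|^2\ge\sum_j(M_0)_{jj}\,\mathrm E\operatorname{Var}\{f(Z_j)\mid v\}.
$$
For a large constant $R$, at most $\nu_0/2$ units have $|\eta_j|>R$. The remaining units carry total weight at least $\nu_0/2$. For each of them, with probability at least $c$, the conditional density of $Z_j$ is bounded below on $[-1,1]$. Consequently,
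$$
\mathrm E\|M_0f(Z)\|^2\ge cN|f|_*^2. \tag{8}
$$

Take $f(z)=g_\lambda(z)/\sigma-z/\sigma_0$, so that $M_0f(Z)=M_0\{e(\theta)-e(\theta_0)\}$. Assumption 1.2, Taylor's formula and compactness show that $g_\lambda$ is at distance at least $c\|\lambda-\lambda_0\|$ from the affine functions. Hence $|f|_*\ge c\|\lambda-\lambda_0\|$. The triangle inequality also gives $|f|_*\ge c|\sigma^2-\sigma_0^2|-C\|\lambda-\lambda_0\|$. Therefore
$$\varrho(\theta):=\{N^{-1}\mathrm E\|e(\theta)-e(\theta_0)\|^2\}^{1/2}\ge c(\|\lambda-\lambda_0\|+|\sigma^2-\sigma_0^2|).$$

This settles case (b). In case (a), $\varrho$ is Lipschitz uniformly in $N$, and
$$
N\varrho(\lambda_0,\tau^2,\sigma_0^2)^2=\sum_k\nu_k\left\{\sqrt{\frac{\sigma_0^2+k\tau_0^2}{\sigma_0^2+k\tau^2}}-1\right\}^2\ge cN(\tau^2-\tau_0^2)^2 .
$$
Thus $\varrho(\theta)\ge c|\tau^2-\tau_0^2|-C(\|\lambda-\lambda_0\|+|\sigma^2-\sigma_0^2|)$. Combining the two bounds proves the lemma. ∎

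**A4. Proof of Theorem 3.** The inequalities for random quantities below hold with probability tending to one.

*Localization.* Let $w$ be any bounded weights. By (8) and Lemma 1, $\|M_0g_\lambda(Z)\|^2\ge cN$ and $|\sum_jw_j\log g_\lambda'(Z_j)|\le CN$, uniformly on $\Lambda$. Hence, for all $\tau^2\ge0$ and $\sigma^2>0$,
$$
-2\ell_{M,w}(\theta)\ge\nu\log\sigma^2+\frac{cN}{\sigma^2}+(\nu-\nu_0)\log\left(1+\frac{\tau^2}{\sigma^2}\right)-CN ,
$$
whereas $-2\ell_{M,w}(\theta_0)\le CN$. By Assumption 2, we can therefore choose $\Theta$ so that $\ell_{M,w}(\theta)<\ell_{M,w}(\theta_0)-N$ outside $\Theta$.

*Rate.* By Corollary 1.3 and Lemmas 1–3, the difference $\mathrm E\ell(\theta)-\mathrm E\ell(\theta_0)$ lies between $-CN\|\Delta\|^2$ and $-cN\|\Delta\|^2$. By Lemma 1, the Hessian of $\ell-\mathrm E\ell$ is uniformly $o_p(N)$. Thus, on all of $\Theta$,
$$
-CN\|\Delta\|^2\le\ell(\theta)-\ell(\theta_0)-U^\top\Delta\le-cN\|\Delta\|^2. \tag{9}
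$$
Since $U=O_p(\sqrt N)$, we obtain $\hat\theta-\theta_0=O_p(N^{-1/2})$.

*Normality.* For a vector $a$, put $\xi=\sum_ra_r\xi_r$ and $D=\sum_ra_rD_r$. The matrix $D$ is symmetric, so $\operatorname{tr}(MDMD)\ge0$. Also $\partial e/\partial\theta_r=V^{-1/2}M\xi_r$. Applying Lemma 3 at $\theta_0+\epsilon a$ and letting $\epsilon\to0$ gives
$$
a^\top\bar Ba\ge\mathrm E\,\xi^\top P\xi\ge cN\|a\|^2. \tag{10}
$$
Expanding $U(\hat\theta)=0$ gives $\hat A(\hat\theta-\theta_0)=U+o_p(\sqrt N)$. Since $\hat B=\bar B+o_p(N)$, Lemma 2 yields the normal limit.

*Confidence set.* Integrate the lower bound for $L$ given by (9) over the ball $\|\Delta\|\le N^{-1/2}$. This gives $\log\int L\,d\pi\ge\ell(\theta_0)-C\log N-O_p(1)$. Every point of $\mathcal C$ with $\lambda\in\Lambda$ therefore lies in $\Theta$ and satisfies
$$cN\|\Delta\|^2\le\|U\|\|\Delta\|+C\log N+O_p(1),$$
which proves the last claim. ∎

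**A5. Proof of Theorem 4.** All matrices are evaluated at $\theta_0$, and a subscript $X$ refers to $M_X$. The matrix
$$R=V^{-1}-P_X=V^{-1}X(X^\top V^{-1}X)^{-1}X^\top V^{-1}$$
has rank $p$ and bounded norm, and $I-Q_X=VR$.

*The efficient score.* In the full model, the score for $\theta_r$ is $-\delta(V^{-1}\xi_r^\circ)$. Here $\xi_r^\circ=h_r(Z)$ for a transformation parameter, and $\xi_r^\circ=-\frac12V_rV^{-1}(Z-\eta)$ for a variance parameter. The score for $\beta$ is $X^\top V^{-1}(Z-\eta)$. Projecting it out by means of (7) gives the efficient score
$$
S_r=-\delta(F_r),\qquad F_r=V^{-1}\xi_r^\circ-R\,\mathrm E\xi_r^\circ ,
$$
and $\mathcal I=\operatorname{Var}S$.

Let $F=\sum_ra_rF_r$. The matrix $V\nabla F$ is symmetric, so (7) gives $a^\top\mathcal Ia\ge\mathrm E\,F^\top VF$. For the admissible $M$, with its $P$ and $\xi$, we have $V^{-1}\ge P$ and $MVF=M\xi$. Hence $F^\top VF\ge\xi^\top P\xi$, and (10) shows that $\mathcal I\ge cNI$.

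Next, $U_{X,r}-S_r$ equals
$$
\delta\big(R\{h_r(Z)-\mathrm Eh_r(Z)\}\big)\quad\text{or}\quad-\tfrac12\,\delta\big((V^{-1}V_rV^{-1}-P_XV_rP_X)(Z-\eta)\big),
$$
according to the type of $\theta_r$. Both matrices have squared Frobenius norm $O(p)$. Under Assumption 2(a), $\|\operatorname{Cov}h_r(Z)\|$ and $\mathrm E\,h_r'(Z_j)^2$ are bounded. Thus (7) gives $\mathrm E(U_{X,r}-S_r)^2\le Cp$, and so $\bar B_X=\mathcal I+O(\sqrt{Np})$.

*The expected derivative.* We compute $\bar A_X$ from (5) and (7), using the identity $\partial_r\partial_sg_\lambda'=\partial_r\partial_s\log g_\lambda'+h_r'h_s'$ at $\lambda_0$. There are three cases.

- If $\theta_r$ and $\theta_s$ are transformation parameters, then $(\bar A_X)_{rs}=\mathrm E\{\xi_r^\top P_X\xi_s+\operatorname{tr}(Q_XD_rD_s)\}$. Hence $(\bar A_X-\bar B_X)_{rs}=\mathrm E\operatorname{tr}\{Q_XD_r(I-Q_X)D_s\}$.
- If $\theta_r$ is a transformation parameter and $\theta_s$ a variance parameter, then $(\bar B_X)_{rs}=-\operatorname{tr}(Q_XV_sP_X\,\mathrm ED_r)$. Since $\partial_sQ_X=(I-Q_X)V_sP_X$, we get $(\bar A_X-\bar B_X)_{rs}=-\operatorname{tr}\{(I-Q_X)V_sP_X\,\mathrm ED_r\}$.
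- If $\theta_r$ is a variance parameter, then $U_{X,r}$ is the usual REML score, and $(\bar A_X)_{rs}=(\bar B_X)_{rs}$.

Because $\|I-Q_X\|_F\le C\sqrt p$, the Cauchy–Schwarz inequality gives $\bar A_X-\bar B_X=O(\sqrt{Np})=o(N)$.

By Lemma 1 and Theorem 3,
$$U_X(\hat\theta)=U_X-\bar A_X(\hat\theta-\theta_0)+o_p(\sqrt N),\qquad B_X(\hat\theta)=\bar B_X+o_p(N).$$
Therefore $\tilde\theta-\theta_0=\bar B_X^{-1}U_X+o_p(N^{-1/2})$, and Lemma 2 completes the proof. ∎

**A6. Proof of Theorem 5.** By the localization in A4, the maximizer $\hat\theta_w$ lies in $\Theta$ with probability tending to one. The difference $\ell_{M,w}-\ell$ depends only on $\lambda$. Hence $\ell(\hat\theta_w)\ge\ell(\hat\lambda_w,\tau_0^2,\sigma_0^2)$, and (9) gives
$$
\|\hat\theta_w-\theta_0\|\le C\|\hat\lambda_w-\lambda_0\|+O_p(N^{-1/2}).
$$
By Lemma 2 and the Poincaré inequality, $\partial\ell_{M,w}(\theta_0)/\partial\lambda=b_w+O_p(\sqrt N)$. By Lemma 1, the second derivatives of $\ell_{M,w}$ are at most $CN$ on $\Theta$, with probability tending to one.

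If $\hat\lambda_w$ is interior to $\Lambda$, its first-order condition therefore gives
$$\|b_w\|\le CN\|\hat\lambda_w-\lambda_0\|+O_p(\sqrt N).$$
If it lies on the boundary, the same bound holds because $\|b_w\|\le CN$. ∎

**A7. Checking Assumption 1.** In both families, $g_\lambda$ is a positive multiple of $\sinh(\rho s+\omega)$.

- For DP, $s=\sinh^{-1}(\lambda_0z)$, $\rho=\lambda/\lambda_0$ and $\omega=0$.
- For SS, $s=\sinh^{-1}z$, $\rho=\lambda_2/\lambda_{02}$ and $\omega=\rho\lambda_{01}-\lambda_1$.

On a compact box with $\rho>0$, the functions $g_\lambda$ and $\log g_\lambda'$ and all their derivatives grow at most polynomially in $z$. This gives part 1.

By linear independence of exponentials, $\sinh(\rho s+\omega)$ is affine in $\sinh s$ only if $(\rho,\omega)=(1,0)$, that is, only if $\lambda=\lambda_0$. Modulo multiples of $z$, the $h_r$ span $s\cosh s$ for DP, and $\{\cosh s,\ s\cosh s\}$ for SS. These functions are linearly independent of $1$ and $\sinh s$, which gives part 2.
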